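# Matching tail bounds for the empirical process with an arbitrary weight

Claude

*Autonomous unpublished manuscript*

*Abstract.* For every sample size, every level and every positive weight $q$, an explicit sum of binomial probabilities, truncated at one, determines the tail of the $\rho_q$ distance from the uniform empirical process to zero within a factor of 22. We compare this bound with earlier inequalities and evaluate it for the weights $[t(1-t)]^\nu$, $0<\nu\le\frac12$. We then use it to find the almost sure upper limit of the distance under regularly growing normings.

## 1. Introduction

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$. Denote the order statistics of the first $n$ by $\xi_{n:1}\le\dots\le\xi_{n:n}$, let $N(t)$ count those in $(0,t]$, and put $U_n(t)=n^{-1/2}(N(t)-nt)$. A *weight* is any function $q:(0,1)\to(0,\infty]$, and
$$\|x\|_q=\sup_{0<t<1}|x(t)|/q(t)$$
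is the $\rho_q$ distance from $x$ to zero. Setting $q=\infty$ on a set removes that set from the supremum.

Wellner [19] considered continuous weights that are nondecreasing on $(0,\frac12]$ and have $q^{-2}$ integrable. For $0<\theta\le\frac12$ and $\lambda>0$ he proved
$$P\Big(\sup_{0<t\le\theta}\frac{|U_n(t)|}{q(t)}\ge4\lambda\Big)\le\lambda^{-1}E\big(|T_n|1_{[|T_n|\ge\lambda]}\big),\tag{1}$$
where $T_n$ is a normalized sum of $n$ i.i.d. centered variables with variance $\int_0^\theta q^{-2}$.

We replace (1) by a bound that can be reversed. Theorem 1 gives an explicit sum $S=S_n(q,\lambda)$ of $2n$ terms such that
$$\tfrac1{22}\,(1\wedge S)\le P(\|U_n\|_q>\lambda)\le1\wedge S$$
for all $n$, $\lambda$ and $q$. No continuity, monotonicity, concavity or integrability is assumed, and the level $\lambda$ is the same on both sides. Corollaries 1 and 2 compare the result with (1) and evaluate it for power weights. Theorem 2 is an application to strong laws.

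Several refinements of (1) are known. Shorack and Wellner [17, Chapter 11] give exponential bounds under monotonicity conditions on $q$, with a loss in the exponent. Massart [12] found the best constant for $q\equiv1$. Bartl and Mendelson [1], Blanchard and Voráček [2] and Reeve [16] treat local and variance-dependent bands; the matching lower bounds in [1] are up to constants in the exponent. For a given boundary, the crossing probability can also be computed by recursion (see [14]).

The closest work is that of Li and Siegmund [11]. They approximate the probability that the order statistics cross a convex boundary by decomposing at the last crossing and replacing the boundary by its tangent. Our upper bound uses their decomposition, with a line through the origin in place of the tangent. The main new point is the lower bound, which shows that the resulting sum has the correct order for every boundary and every $n$.

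## 2. The inequality

Fix $n$ and write
$$\pi_k(t)=\binom nk t^k(1-t)^{n-k},\qquad w_k(t)=\frac{k-nt}{k(1-t)}\quad(1\le k<n),\qquad w_n\equiv1 .$$
The process $N$ is a pure birth chain that leaves $j$ at rate $(n-j)/(1-t)$. Put $c_j(t)=(n-j)\pi_j(t)/(1-t)$ for $0\le j\le n$, and $c_{-1}=0$. Differentiation gives
$$\pi_j'=c_{j-1}-c_j=\frac{j-nt}{t(1-t)}\,\pi_j,\qquad\text{and}\qquad \frac{c_j}{c_{j-1}}=1-w_j\quad(j\ge1).\tag{2}$$
For a function $f$ on $\{0,\dots,n\}$ let
$$\mathscr D_t(f)=\sum_{j=0}^{n-1}c_j(t)\,\big(f(j+1)-f(j)\big)^2 .$$

Three lemmas are needed. The first is an inequality of Hardy type. Splitting the function at a central state, as we do, is a standard device for birth and death chains (cf. [13]).

**Lemma 1.** *Let $0<t<1$ and $nt<k\le n$. If $f(j)=0$ for all $j\ge k$, then*
$$\pi_k'(t)\,Ef(N(t))^2\le3\,\mathscr D_t(f).$$

*Proof.* We drop $t$ from the notation. Let $m=\lfloor nt\rfloor$, so that $m\le k-1$, and set $g(j)=f(j\wedge m)-f(m)$ and $h(j)=f(j\vee m)$. Then $f=g+h$ and $\mathscr D(f)=\mathscr D(g)+\mathscr D(h)$.

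The function $g$ vanishes for $j\ge m$, so $(Eg(N))^2\le P(N<m)Eg(N)^2$. The Efron–Stein inequality [5], applied to the $n$ Bernoulli summands of $N$, then gives
$$P(N\ge m)\,Eg(N)^2\le\operatorname{Var}g(N)\le t(1-t)\,\mathscr D(g).$$
The sequence $\pi_j$ is nonincreasing for $j\ge nt$, and $[nt,k]$ contains at least $k-nt$ integers. Hence $P(N\ge m)\ge(k-nt)\pi_k=t(1-t)\pi_k'$, and
$$\pi_k'\,Eg(N)^2\le\mathscr D(g).\tag{3}$$

Since $h(k)=0$, the Cauchy–Schwarz inequality gives $\max h^2\le\mathscr D(h)\sum_{j=m}^{k-1}c_j^{-1}$. Put $w=w_k\in(0,1]$, so that $\pi_k'=wc_{k-1}$, and put $M=k-1-m$. We claim that
$$\sum_{i=0}^{M}\frac{c_{k-1}}{c_{k-1-i}}\le\frac2w.\tag{4}$$
This is clear if $M=0$, so let $M\ge1$. The map $j\mapsto w_j=(1-nt/j)/(1-t)$ is concave and is positive at $m+1=k-M$. Therefore $w_{k-l}\ge(1-l/M)w$ for $0\le l\le M$. By (2) and the arithmetic–geometric mean inequality, for $0\le i\le M-1$,
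$$\frac{c_{k-1}}{c_{k-1-i}}=\prod_{l=1}^i(1-w_{k-l})\le\Big(1-w\Big(1-\frac{i+1}{2M}\Big)\Big)^i\le\Big(1-\frac w2\Big)^i .$$
The remaining term satisfies
$$\frac{c_{k-1}}{c_m}\le\frac{c_{k-1}}{c_{m+1}}\le\Big(1-\frac w2\Big)^{M-1}\le\sum_{i\ge M}\Big(1-\frac w2\Big)^i,$$
where the last step uses $w\le1$. Summing proves (4), and so $\pi_k'Eh(N)^2\le2\mathscr D(h)$. Together with (3) and Minkowski's inequality this yields
$$\pi_k'Ef(N)^2\le\big(\mathscr D(g)^{1/2}+(2\mathscr D(h))^{1/2}\big)^2\le3\mathscr D(f).\qquad\square$$

For $\mathbf s=(s_1,\dots,s_n)$ let
$$p(\mathbf s)=P(\xi_{n:k}\le s_k\text{ for some }k).$$
The next lemma adapts the familiar bound on a survival probability by a principal Dirichlet eigenvalue. For related work on Brownian motion and moving boundaries see [18].

**Lemma 2.** *If $0=t_0\le t_1\le\dots\le t_n$ and $t_k\le k/n$ for all $k$, then*
$$1-p(\mathbf t)\le\exp\Big\{-\frac16\sum_{k=1}^n\big(\pi_k(t_k)-\pi_k(t_{k-1})\big)\Big\}.$$

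*Proof.* By continuity we may assume $t_n<1$. For $t_{k-1}\le t\le t_k$, use the transition probabilities of $N$ to define
$$u_k(t,j)=P\big(N(t_i)<i\text{ for all }i\ge k\mid N(t)=j\big),$$
and let $V_k(t)=\sum_j\pi_j(t)u_k(t,j)^2$. Put $u_{n+1}\equiv1$ and $V_{n+1}\equiv1$. Then $V_1(0)=(1-p(\mathbf t))^2$. Also $u_k(t_k,j)=1_{[j<k]}u_{k+1}(t_k,j)$, so
$$V_k(t_k)\le V_{k+1}(t_k).\tag{5}$$

On $(t_{k-1},t_k)$ write $u(j)=u_k(t,j)$. The backward equation reads $\pi_j\,\partial_tu(j)=-c_j(u(j+1)-u(j))$. With (2) it gives
$$V_k'=\sum_{j=0}^{n-1}c_j\big\{u(j+1)^2-u(j)^2-2u(j)(u(j+1)-u(j))\big\}=\mathscr D_t(u).$$
Since $N$ is nondecreasing, $u(j)=0$ for $j\ge k$. Moreover $nt<k$ on this interval, so Lemma 1 gives $V_k'\ge\frac13\pi_k'V_k$. Therefore
$$V_k(t_{k-1})\le V_k(t_k)\exp\big\{-\tfrac13(\pi_k(t_k)-\pi_k(t_{k-1}))\big\}.$$
Combine these inequalities by means of (5) and take square roots. $\square$

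The third lemma uses two classical facts.

* (Daniels [4].) The order statistics $\eta_1\le\dots\le\eta_l$ of $l$ independent uniforms satisfy $P(\eta_i>\alpha i/l\text{ for all }i)=1-\alpha$ for $0\le\alpha\le1$.
* (Jogdeo and Samuels [10].) A binomial variable with integer mean is at least its mean with probability at least $\frac12$.

**Lemma 3.** *Let $0\le s_k\le k/n$ for all $k$, and put $t_k=k\max_{j\le k}s_j/j$. Then*
$$\tfrac12p(\mathbf t)\le p(\mathbf s)\le p(\mathbf t)\le\sum_{k=1}^nw_k(t_k)\pi_k(t_k).$$

*Proof.* The middle inequality holds because $s_k\le t_k$. Let $\tau$ be the largest $k$ with $\xi_{n:k}\le t_k$, if there is one. As $t_k$ is nondecreasing,
$$[\tau=k]=[N(t_k)=k]\cap[\xi_{n:i}>t_i\text{ for all }i>k].$$
Given $N(t_k)=k$, the points to the left and to the right of $t_k$ form independent uniform samples on the two intervals.

Since $t_k/k$ is nondecreasing, $t_{k+i}\ge t_k+it_k/k$. For $k<n$, apply Daniels' formula on $(t_k,1)$ with $l=n-k$ and
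$$\alpha=\frac{(n-k)t_k}{k(1-t_k)}=1-w_k(t_k).$$
It gives $P(\tau=k)\le w_k(t_k)\pi_k(t_k)$. For $k=n$ the same bound holds with equality. Summing over $k$ proves the last inequality.

For the first inequality, fix $k$ with $t_k>0$ and choose $j\le k$ with $s_j=jt_k/k$. Given $\tau=k$, the $k$ points in $(0,t_k]$ are still a uniform sample, so $N(s_j)$ is binomial $(k,j/k)$. Thus $\xi_{n:j}\le s_j$ with conditional probability at least $\frac12$. Sum over $k$. $\square$

For a weight $q$ and $\lambda>0$ define, with $\sup\emptyset=0$,
$$s_k=\sup\{t\in(0,1):nt+\lambda n^{1/2}q(t)<k\},\qquad t_k=k\max_{j\le k}\frac{s_j}{j},$$
and
$$S^+=\sum_{k=1}^nw_k(t_k)\binom nkt_k^k(1-t_k)^{n-k}.\tag{6}$$
Let $S^-$ be the same sum for the weight $q(1-\cdot)$, and put $S=S_n(q,\lambda)=S^++S^-$.

**Theorem 1.** *For every $n\ge1$, every $\lambda>0$ and every $q:(0,1)\to(0,\infty]$,*
$$\tfrac12\big(1-e^{-S/10}\big)\le P(\|U_n\|_q>\lambda)\le S.\tag{7}$$
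*In particular,*
$$\tfrac1{22}\,(1\wedge S)\le P(\|U_n\|_q>\lambda)\le1\wedge S.\tag{8}$$
*The same bounds hold for $P(\sup_t\pm U_n(t)/q(t)>\lambda)$ with $S^\pm$ in place of $S$. If $q(t)/t$ is nonincreasing and $q(t)/(1-t)$ is nondecreasing, the factor $\frac12$ in (7) may be omitted.*

*Proof.* Let $A^\pm=[\sup_t\pm U_n(t)/q(t)>\lambda]$, and let $D_k$ be the set whose supremum is $s_k$. The event $A^+$ occurs exactly when $\xi_{n:k}\le t$ for some $k$ and some $t\in D_k$. It is therefore measurable, and $P(A^+)=p(\mathbf s)$. Since $s_k\le k/n$, Lemma 3 gives
$$\tfrac12p(\mathbf t)\le P(A^+)\le S^+ .$$

We next bound $p(\mathbf t)$ from below. The function $\pi_k$ increases on $[0,k/n]$, and $t_{k-1}\le(1-1/k)t_k$. Hence
$$\pi_k(t_{k-1})\le\pi_k(t_k)\Big(1-\frac1k\Big)^k\Big(1+\frac{t_k}{k(1-t_k)}\Big)^{n-k}\le\pi_k(t_k)\,e^{-w_k(t_k)},$$
where the factor with exponent $n-k$ is read as 1 when $k=n$. Now $1-e^{-w}\ge(1-e^{-1})w$ on $[0,1]$, and $(1-e^{-1})/6>1/10$. Lemma 2 therefore gives
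$$p(\mathbf t)\ge1-e^{-S^+/10}.$$
This proves the bounds for $A^+$. Those for $A^-$ follow on replacing each $\xi_i$ by $1-\xi_i$. The reflection turns $\xi_{n:k}\le t$ into a strict inequality, which does not affect the probability.

The upper bound in (7) follows by addition. For the lower bound, note that $A^+$ is a decreasing event and $A^-$ an increasing event in $(\xi_1,\dots,\xi_n)$. By Harris' inequality [7], such events are negatively correlated, and so are their complements. With $e_\pm=\exp(-S^\pm/10)$ we obtain
$$1-P(A^+\cup A^-)\le(1-P(A^+))(1-P(A^-))\le\tfrac14(1+e_+)(1+e_-)\le\tfrac12(1+e_+e_-).$$
This is (7). Then (8) follows from the concavity of $1-e^{-x}$ and from $\frac12(1-e^{-1/10})>\frac1{22}$.

Finally, suppose that $q(t)/t$ is nonincreasing. For $k<n$, $t\in D_k$ implies $(k+1)t/k\in D_{k+1}$. Hence $s_k/k$ is nondecreasing, $\mathbf t=\mathbf s$, and $1-P(A^+)\le e_+$. In the same way $1-P(A^-)\le e_-$ when $q(t)/(1-t)$ is nondecreasing. Harris' inequality then gives the last assertion. $\square$

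**Remark 1.** The constant 1 in the one-sided upper bound cannot be lowered. For $q(t)=t$ the boundary is a line through the origin, and the proof of Lemma 3 shows that $P(A^+)=S^+$. We do not claim that $\frac12$ and $\frac1{10}$ are optimal.

**Remark 2.** The $s_k$ are monotone in $\lambda$, and (6) is continuous in $\mathbf s$. Hence (7) and (8) hold for $P(\|U_n\|_q\ge\lambda)$ with $S_n(q,\lambda-)$ in place of $S$.

**Remark 3.** Let $K(a,t)=a\log\frac at+(1-a)\log\frac{1-a}{1-t}$. By Stirling's formula, $S^+$ is within absolute constant factors of
$$\sum_{k=1}^n\frac{w_k(t_k)}{(k\wedge(n+1-k))^{1/2}}\,e^{-nK(k/n,\,t_k)} .$$

By (8), no valid upper bound for $P(\|U_n\|_q>\lambda)$ can be smaller than $(1\wedge S)/22$. For special weights there is room for a better constant, and (7) does not replace Massart's inequality when $q\equiv1$. For (1) and the inequality of Pyke and Shorack [15] (see [19, (4)]), the comparison reads as follows.

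**Corollary 1.** *Let $q$ and $\theta$ be as in (1), and let $q_\theta=q$ on $(0,\theta]$ and $q_\theta=\infty$ elsewhere. For all $n$ and $\lambda>0$,*
$$1\wedge S_n(q_\theta,4\lambda)\le22\min\Big\{\lambda^{-1}E\big(|T_n|1_{[|T_n|\ge\lambda]}\big),\ (4\lambda)^{-2}\int_0^\theta q^{-2}\Big\}.$$

*Proof.* Each term in the minimum bounds $P(\|U_n\|_{q_\theta}>4\lambda)$. Apply (8). $\square$

The next corollary shows that there is no converse. Here $\asymp$ means that the ratio lies between positive constants depending only on $\nu$.

**Corollary 2.** *Let $q(t)=[t(1-t)]^\nu$, $n\ge1$ and $\lambda\ge1$. If $0<\nu<\frac12$ and $\kappa=2^{1-4\nu}$, then*
$$P(\|U_n\|_q>\lambda)\asymp e^{-\kappa\lambda^2}+n^{1-1/(2\nu)}\lambda^{-1/\nu}.\tag{9}$$
*If $\nu=\frac12$, then*
$$P(\|U_n\|_q>\lambda)\asymp1\wedge\big(\lambda e^{-\lambda^2/2}\log n+\lambda^{-2}\big).\tag{10}$$

*Proof.* By monotonicity in $\lambda$ we may assume $\lambda\ge3$. Put $\mu=n^{1-1/(2\nu)}\lambda^{-1/\nu}$, so that $\mu\le\frac19$. Let $G=e^{-\kappa\lambda^2}$ if $\nu<\frac12$, and $G=\lambda e^{-\lambda^2/2}\log n$ if $\nu=\frac12$. Since $S=2S^+$, it suffices by (8) to show that $S^+\asymp G+\mu$. The letter $C$ denotes constants depending only on $\nu$.

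Define
$$v(t)=nt(1-t),\qquad d(t)=\lambda n^{1/2}q(t)=(v/\mu)^\nu,\qquad x(t)=d/v^{1/2}\ge\lambda .$$
As $q$ is concave, $t_k=s_k$ is the least root of $nt+d(t)=k$. Let $v_k,d_k,x_k$ be the values at $t_k$, and let $a_k$ be the $k$th term of (6). We divide the indices into three groups.

*(a) $v_k<1$.* If $t_k>\frac12$, then $d_k\le n(1-t_k)\le2v_k$, which forces $v_k\ge x_k^2/4>1$. So $t_k\le\frac12$ and $nt_k\le2v_k$. Also $v_k=\mu d_k^{1/\nu}\le\mu k^{1/\nu}$. Hence
$$a_k\le(2v_k)^k/k!\le\mu\,2^kk^{1/\nu}/k!,$$
and these terms sum to at most $C\mu$. The index 1 belongs to this group because $v_1\le\mu$. It has $nt_1\le\frac29$, $d_1\ge\frac79$ and $nt_1\ge v_1\ge(\frac79)^{1/\nu}\mu$. Thus $a_1\ge d_1nt_1(1-nt_1)\ge\mu/C$.

*(b) $1\le v_k<x_k^6$.* Here $x_k^4>x_kv_k^{1/2}=d_k$. Rosenthal's inequality gives $E|N(t)-nt|^r\le C_rv^{r/2}$ for $v\ge1$ and $r\ge2$. Markov's inequality with $r=12/\nu$ then yields
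$$a_k\le Cx_k^{-12/\nu}\le C(\mu/v_k)^3 .$$
Considering $t_k\le\frac12$ and $t_k>\frac12$ separately, we find $k\wedge(n+1-k)\le2v_k+d_k\le3v_k/\mu$. Hence $a_k\le C\mu\,(k\wedge(n+1-k))^{-2}$, and these terms also sum to at most $C\mu$.

*(c) $t_k\in J=\{t:x^6\le v\}$.* The set $J$ is an interval, possibly empty, on which $v\ge3^6$ and $d/v\le\frac19$. Stirling's formula gives
$$\pi_k(t_k)\asymp v_k^{-1/2}\exp\{-x_k^2/2+O(x_k^3v_k^{-1/2})\},$$
and the error term is bounded on $J$. Also $w_k(t_k)\asymp d_k/v_k$. Therefore
$$a_k\asymp\psi(t_k)/n,\qquad\text{where}\quad\psi(t)=\frac{x(t)e^{-x(t)^2/2}}{t(1-t)} .$$

Within distance $2/n$ of $J$ we have $d<v$ and $|d'|\le nd/(2v)\le n/2$, so consecutive $t_k$ there are between $2/(3n)$ and $2/n$ apart. Over a distance $2/n$ in this region, $v$ changes by at most 2 and $x^2$ by $O(x^2/v)=O(1)$, so $\psi$ changes by a bounded factor. Consequently the terms of group (c) sum to at most $C\int_{[v\ge1]}\psi$. If $J$ has length at least $2/n$, they also sum to at least $C^{-1}\int_J\psi$.

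It remains to evaluate the integrals. For $\nu<\frac12$, the function $x^2/2=\frac12\lambda^2[t(1-t)]^{2\nu-1}$ has a nondegenerate minimum $\kappa\lambda^2$ at $t=\frac12$ and grows like a power at both endpoints. Laplace's method gives $\int_0^1\psi\asymp\int_{1/4}^{3/4}\psi\asymp G$. For $\nu=\frac12$ we have $x\equiv\lambda$, so $\int_{[v\ge1]}\psi\le2G$. In both cases $S^+\le C(G+\mu)$.

For the lower bound, suppose first that $n<\lambda^{14}$. Then $G\le C\mu$, and the term $a_1$ suffices. If $n\ge\lambda^{14}$, then $J\supset[\frac14,\frac34]$ when $\nu<\frac12$, and $J\supset[2n^{-4/7},\frac12]$ when $\nu=\frac12$. In either case $\int_J\psi\ge G/C$. Adding $a_1$ completes the proof. $\square$

The weights in (9) are Wellner's first examples. For them, take $\theta=\frac12$ in (1) and consider the level $\lambda$. As $n\to\infty$, the bound tends to a multiple of $\sigma\lambda^{-1}\exp(-\lambda^2/(32\sigma^2))$, where $\sigma^2=\int_0^{1/2}q^{-2}\ge1/\kappa$. Its exponent is thus too small by a factor of at least 32, and this factor is unbounded as $\nu\uparrow\frac12$.

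The weight in (10) is not covered by (1). The two terms in (10) are familiar from separate limiting regimes, namely the Ornstein–Uhlenbeck approximation and the extreme order statistics [8, 11]. The point of (10) is that it holds uniformly in $n\ge1$ and $\lambda\ge1$.

## 3. A strong law for $U_n$

Wellner used (1) to prove a functional law of the iterated logarithm for his weights when $\int q^{-2-\delta}<\infty$ for some $\delta>0$. James [9] had obtained a necessary and sufficient condition under regularity assumptions on $q$. We consider only the upper limit of the norm, but allow any weight and a range of normings.

Because the constants in (8) do not affect the level, they disappear in a Borel–Cantelli argument and the upper limit is found exactly. The blocking below is standard (compare [6]); Theorem 1 is what makes the resulting series explicit.

**Theorem 2.** *Let $q$ be any weight. Let $b_n>0$ be nondecreasing, with $b_n/n^\beta$ nonincreasing for some $\beta>0$. Then, with probability one,*
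$$\limsup_{n\to\infty}\frac{\|U_n\|_q}{b_n}=\inf\Big\{y>0:\sum_{n}\frac{1\wedge S_n(q,yb_n)}{n}<\infty\Big\},$$
*where $\inf\emptyset=\infty$.*

*Proof.* The process $Z_n=n^{1/2}U_n$ is a sum of $n$ i.i.d. random functions. Put $B_n=n^{1/2}b_n$ and $r=\beta+\frac12$, so that
$$(m/n)^r\le B_m/B_n\le(m/n)^{1/2}\qquad(m\le n).$$
Let $L=\limsup\|Z_n\|_q/B_n$. Fix $y>0$ and put $\phi_n=P(\|Z_n\|_q>yB_n)$. By (8), it suffices to show that $L\le y$ a.s. if $\sum\phi_n/n<\infty$, and that $L\ge y$ a.s. otherwise.

Suppose that the series converges. Then only $o(M)$ integers $n\in[M,3M]$ have $\phi_n>\frac14$. So for large $M$ and each $m\le M$, there is an $n\in[M,2M]$ with $\phi_n\le\frac14$ and $\phi_{n+m}\le\frac14$. As $Z_m$ has the law of $Z_{n+m}-Z_n$,
$$P(\|Z_m\|_q>2yB_{3M})\le\tfrac12\qquad(m\le M).\tag{11}$$

Take $\gamma>1$ with $\delta=3(1-\gamma^{-2})<1$. For large $i$, let $n_i$ minimize $\phi_n$ over $\gamma^i\le n<\gamma^{i+1}$. Then $\sum\phi_{n_i}<\infty$ and $n_i-n_{i-1}\le\delta n_i/3$. Ottaviani's inequality, together with (11) for $M=\lfloor\delta n_i/3\rfloor$, gives
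$$P\Big(\max_{n_{i-1}<n\le n_i}\|Z_n\|_q>y(1+2\delta^{1/2})B_{n_i}\Big)\le2\phi_{n_i}.$$
By the Borel–Cantelli lemma, $L\le y(1+2\delta^{1/2})\gamma^{2r}$ a.s. Let $\gamma\downarrow1$.

Suppose next that the series diverges. Fix an integer $R\ge2$, and let $m_i$ maximize $\phi_n$ over $R^i\le n<R^{i+1}$. Then $\sum\phi_{m_i}=\infty$. After keeping only the even or only the odd $i$ and relabelling, we may also assume $m_{i+1}\ge Rm_i$. Put $n_i=m_1+\dots+m_i$, so that $n_{i-1}\le m_i/(R-1)$.

The events $[\|Z_{n_i}-Z_{n_{i-1}}\|_q>yB_{m_i}]$ are independent and have probabilities $\phi_{m_i}$, so infinitely many of them occur a.s. The triangle inequality then gives
$$y\le L\big\{(R/(R-1))^r+(R-1)^{-1/2}\big\}\quad\text{a.s.}$$
Let $R\to\infty$. $\square$

Two known results follow by inserting (9) and (10) for $q(t)=[t(1-t)]^\nu$. If $0<\nu<\frac12$ and $b_n=(2\log\log n)^{1/2}$ for $n\ge3$, the upper limit is $2^{2\nu-1}$, in agreement with [9, 19]. If $\nu=\frac12$, it is $0$ or $\infty$ according as $\sum(nb_n^2)^{-1}$ converges or diverges, which is Csáki's dichotomy [3].

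## References

[1] Bartl, D. and Mendelson, S. (2023). On a variance dependent Dvoretzky–Kiefer–Wolfowitz inequality. arXiv:2308.04757.

[2] Blanchard, M. and Voráček, V. (2023). Tight bounds for local Glivenko–Cantelli. arXiv:2308.01896.

[3] Csáki, E. (1975). Some notes on the law of the iterated logarithm for empirical distribution function. *Colloq. Math. Soc. János Bolyai* **11** 47–58.

[4] Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London Ser. A* **183** 405–435.

[5] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

[6] Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* **360** 6677–6693.

[7] Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

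[8] Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7** 108–115.

[9] James, B. R. (1975). A functional law of the iterated logarithm for weighted empirical distributions. *Ann. Probab.* **3** 762–772.

[10] Jogdeo, K. and Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.* **39** 1191–1195.

[11] Li, J. and Siegmund, D. (2015). Higher criticism: $p$-values and criticism. *Ann. Statist.* **43** 1323–1350.

[12] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

[13] Miclo, L. (1999). An example of application of discrete Hardy's inequalities. *Markov Process. Related Fields* **5** 319–330.

[14] Moscovich, A. (2020). Fast calculation of p-values for one-sided Kolmogorov–Smirnov type statistics. arXiv:2009.04954.

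[15] Pyke, R. and Shorack, G. R. (1968). Weak convergence of a two-sample empirical process and a new approach to Chernoff–Savage theorems. *Ann. Math. Statist.* **39** 755–771.

[16] Reeve, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

[17] Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

[18] Uchiyama, K. (1980). Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahrsch. Verw. Gebiete* **54** 75–116.

[19] Wellner, J. A. (1977). A martingale inequality for the empirical process. *Ann. Probab.* **5** 303–308.
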